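# THE EXACT REGULARITY OF THE $L_1$-MEDIAN OF A HILBERT VALUED RANDOM VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $E$ be a separable Hilbert space, and let $V$ be a non-closed subspace with a stronger norm $|.|$ whose unit ball is closed in $E$. Consider the $E$-valued random variables $X$, not carried by a line, such that $\mathbb E|X|^p<\infty$. We prove that their $L_1$-medians are exactly the elements of the Lions-Peetre space
$$(E,V)_{p/(p+1),\,1}.$$
The empirical median converges almost surely in this space, whereas the best sample point may diverge. When $V$ is a dense Hilbert space without large spectral gaps, we find the minimax rates in the intermediate norms, under moment, negative moment and non-degeneracy bounds. In $L_2(\mathbb R)$, a first moment of the Sobolev $H^1$-norm makes the median continuous and the empirical median uniformly convergent, and no lower moment does.

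**AMS subject classification:** 62G05; 62G20; 60B11; 46B70.

**Key-words and phrases:** $L_1$-median, real interpolation, Besov space, minimax rate, random measure.

## 1. Introduction

Let $E$ be a separable real Hilbert space with norm $\|.\|$, and let $X$ be a Borel random variable in $E$. The $L_1$-medians of $X$ are the minimizers of
$$\varphi(\alpha)=\mathbb E[\|X-\alpha\|-\|X\|],\quad \alpha\in E.$$
If the law of $X$ is not carried by a straight line, there is exactly one of them, denoted by $\alpha_0$ (Valadier (1984), Kemperman (1987)).

Cadre (2001) studied the weak* convergence of two estimators of $\alpha_0$: the empirical median, and the sample point which minimizes the empirical criterion. In both of his applications, $X$ lives in a smaller space than the one in which the median is computed. It is a differentiable function viewed in $L_2(\mathbb R)$, or a signed measure viewed in a reproducing kernel space. His Corollaries 1 and 2 ii) assume an almost sure bound on the stronger norm. Such a bound passes to $\alpha_0$, which lies in every closed convex set carrying the law. We ask what remains when the bound is replaced by a moment: *how regular is the median of a regular random variable?* For the mean, a first moment is enough to preserve all the regularity.

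Much is now known about the estimation of $\alpha_0$. For consistency and asymptotic normality, see Gervini (2008), Chakraborty and Chaudhuri (2014) and, under minimal hypotheses, Romon (2022). For recursive estimators, see Cardot et al. (2013, 2017) and Godichon-Baggioni (2016). These works do not measure the error in a norm stronger than the one defining the median. Cheng et al. (2023) use the maximum norm for structured models in $\mathbb R^d$, and Carlier et al. (2023) study the regularity of Wasserstein medians of finitely many measures. The argument closest to ours is that of Minsker and Strawn ((2023), Theorem 3.3). They write the median as a weighted mean and control the weights by a negative moment of $\|X-\alpha_0\|$. With enough positive and negative moments, this shows that no regularity is lost. To our knowledge, the other cases have not been examined.

We show that regularity is then lost, and we identify the loss exactly, for all orders of the positive moment and all orders $r\ge1$ of the negative one. For instance, the medians in $L_2(\mathbb R)$ of the integrable $H^1$-valued random functions fill the Besov space $B^{1/2}_{2,1}$. All of them are continuous, and some are nowhere differentiable. We also determine the effect of this loss on estimation.

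Section 2 contains the hypotheses and the three theorems, which are proved in Section 3. Section 4 deals with random functions and random measures.

## 2. Notations, hypotheses and main results

Throughout, $V$ is a linear subspace of $E$ with a norm $|.|\ge\|.\|$. We assume that the unit ball of $V$ is closed in $E$, and that $V$ itself is not. We put $|x|=\infty$ for $x\notin V$. Thus $|.|$ is convex and lower semicontinuous on $E$, and the two norms are not equivalent on $V$. The law $\mu$ of $X$ is always assumed not to be carried by a straight line. The letters $c,C$ stand for positive constants which may change from line to line.

**The interpolation spaces**

For $x\in E$, $t>0$ and $0<\theta<1$, let
$$K(t,x)=\inf_{v\in V}(\|x-v\|+t|v|),\qquad \|x\|_\theta=\int_0^\infty t^{-\theta}K(t,x)\,\frac{dt}{t}.$$
Then $V_\theta=\{x:\|x\|_\theta<\infty\}$ is the space $(E,V)_{\theta,1}$ (see Bergh and Löfström (1976)). For $\theta\ge1$, we set $V_\theta=V$ and $\|.\|_\theta=|.|$. By Fatou's lemma, $\|.\|_\theta$ is lower semicontinuous on $E$. For $0<\eta<\theta\le1$,
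$$K(t,x)\le\min(\|x\|,t^\theta\|x\|_\theta),\qquad \|x\|_\eta\le C\|x\|^{1-\eta/\theta}\|x\|_\theta^{\eta/\theta}.\tag{1}$$
The first inequality uses the monotonicity of $K(.,x)$, and the second follows by integration. We shall also consider, for $r\ge1$, the hypothesis
$$(H_r)\qquad \sup_{h\in E}\mathbb E\|X-h\|^{-r}<\infty.$$

**Theorem 1** *Let $p>0$.*

*i) The set of $L_1$-medians of the variables $X$ with $\mathbb E|X|^p<\infty$ is $V_{p/(p+1)}$. Moreover, up to multiplicative constants,*
$$\|\alpha\|_{p/(p+1)}\asymp\inf\{(\mathbb E|X|^p)^{1/p}:\ \alpha\text{ is the }L_1\text{-median of }X\}.$$

*ii) Let $r\ge1$. The set of $L_1$-medians of the variables $X$ which satisfy $\mathbb E|X|^p<\infty$ and $(H_r)$ is $V_{pr/(p+r)}$.*

*iii) For every non-decreasing $\Phi:[0,\infty)\to[0,\infty)$, there is a $V$-valued $X$ with $\mathbb E\Phi(|X|)<\infty$ and $\alpha_0\notin V$.*

**The two estimators**

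Given probability measures $\mu_n$ on $E$, let
$$\varphi_n(\alpha)=\int(\|x-\alpha\|-\|x\|)\,\mu_n(dx),\qquad \beta_n\in\mathrm{Argmin}_E\,\varphi_n.$$
Except in Theorem 2 i), $\mu_n$ is the empirical measure of independent copies $X_1,\dots,X_n$ of $X$. Then $X_{T_n}$ denotes a minimizer of $\varphi_n$ among $X_1,\dots,X_n$.

**Theorem 2** *i) Let $p>0$. Assume that $\mu_n$ converges weakly to $\mu$ on $E$, and that $\sup_n\int_{|x|>t}|x|^p\mu_n(dx)\to0$ as $t\to\infty$. Then*
$$\|\beta_n-\alpha_0\|_{p/(p+1)}\to0.$$
*For empirical measures, this holds with probability 1 (w.p. 1) as soon as $\mathbb E|X|^p<\infty$.*

*ii) For every $\Phi$ as above, there is a $V$-valued $X$ with $\mathbb E\Phi(|X|)<\infty$, whose median is $0$ and lies in the support of $\mu$, and such that w.p. 1, $\|X_{T_n}\|_\eta\to\infty$ for all $\eta>0$.*

**The statistical model**

For the last theorem, $V$ is a Hilbert space, dense in $E$. Then $|v|=\|\Lambda v\|$ for a self-adjoint operator $\Lambda\ge1$ with domain $V$. For $0\le\eta\le1$, let $N_\eta(x)=\|\Lambda^\eta x\|$, with value $\infty$ outside the domain of $\Lambda^\eta$. We have $N_\eta(v)\le\|v\|^{1-\eta}|v|^\eta$. If $0<\eta<1$, this domain is $(E,V)_{\eta,2}$, so that $N_\eta\le C\|.\|_\eta$.

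Let $\mathcal P(p,r,L)$ be the set of laws such that, for all $h\in E$ and all straight lines $D$,
$$\mathbb E|X|^p\le L,\qquad \mathbb E\|X-h\|^{-r}\le L,\qquad P(\mathrm{dist}(X,D)\ge1/L)\ge1/L.\tag{2}$$

**Theorem 3** *Let $p>0$, $r\ge1$, $\theta=pr/(p+r)$, and let $\eta\in[0,1]$ with $\eta<\theta$. Put*
$$\kappa=\min\Big\{\frac12,\ 1-\frac\eta\theta,\ \frac r2\Big(1-\frac\eta\theta\Big)\Big\}.$$

*i) Uniformly over $\mathcal P(p,r,L)$, $N_\eta(\beta_n-\alpha_0)=O_P(n^{-\kappa})$. If $r=1$, the second condition in (2) can be dropped.*

*ii) Assume that, for some $B>1$, the spectrum of $\Lambda$ meets $(\lambda,B\lambda)$ for all large $\lambda$. If $L$ is large enough, there is $c>0$ such that, for all large $n$ and every estimator $\widehat\alpha_n$ based on $X_1,\dots,X_n$,*
$$\sup_{\mathcal P(p,r,L)}P\big(N_\eta(\widehat\alpha_n-\alpha_0)\ge c\,n^{-\kappa}\big)\ge\frac14.$$

**Remark 1** By Theorem 1, $(H_1)$ brings no regularity at all. Under $(H_2)$, which is the hypothesis of Godichon-Baggioni (2016), the medians fill $V_{2p/(p+2)}$, and they stay in $V$ when $p\ge2$.

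**Remark 2** Theorem 2 i) is optimal, since no smaller space contains all the possible limits.

**Remark 3** The rate $n^{-1/2}$ holds exactly when $\eta\le\theta\min(1/2,1-1/r)$. For $r=1$ this forces $\eta=0$, however large $p$ is. By contrast, the empirical mean has rate $n^{-1/2}$ in $V$ when $p\ge2$. Note that $\beta_n$ attains the optimal rate without any knowledge of $V$, $p$, $r$ or $\eta$.

**Remark 4** Every law not carried by a line satisfies the third condition in (2) for some $L$. Indeed, its support contains the vertices of a non-degenerate triangle, and no line comes close to all three.

**Remark 5** The Hilbert structure of $E$ is essential to our argument. In any other normed space of dimension at least 3, there are three points whose convex hull contains none of their medians (Benítez et al. (2002)).

## 3. Proofs

The first lemma is classical (see Kemperman (1987)). In Lemmas 1 to 3, $\nu$ is any probability measure on $E$.

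**Lemma 1** *i) A point $\alpha$ is a median of $\nu$ if and only if $\int U\,d\nu=0$, where $U(x)=(x-\alpha)/\|x-\alpha\|$ for $x\ne\alpha$, and $U(\alpha)$ is a suitable vector of norm at most 1.*

*ii) If $\nu(\|x\|\le\rho)\ge3/4$, every median of $\nu$ has norm at most $3\rho$.*

**Proof** The criterion is convex, and its derivative at $\alpha$ in the direction $u$ is $\nu(\{\alpha\})\|u\|-\langle\int_{x\neq\alpha}U\,d\nu,u\rangle$. This gives i). If $\|\alpha\|>3\rho$, the criterion at $\alpha$ is at least $\frac34(\|\alpha\|-2\rho)-\frac14\|\alpha\|>0$, while it vanishes at $0$. □

The next lemma is the main step. It needs no negative moment, and $\nu$ may have atoms.

**Lemma 2** *Let $\theta=p/(p+1)$. Assume that $\int|x|^pd\nu<\infty$ and that $\nu(|x|\le\rho)\ge3/4$, where $\rho>0$. Put $\omega(t)=\int_{|x|>t}|x|^pd\nu$. For every median $\alpha$ of $\nu$ and every $t\ge\rho$, there is $b\in V$ such that*
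$$|b|\le t,\qquad\|\alpha-b\|\le6\rho\,t^{-p}\omega(t),\qquad\|\alpha-b\|_\theta\le C(\rho\,\omega(t))^{1-\theta},$$
*where $C$ depends only on $p$.*

**Proof** For $k\ge0$, let $t_k=2^kt$, $A_k=\{|x|\le t_k\}$ and $G_k=\nu(A_k^c)$. Let $w(x)=1/\|x-\alpha\|$. If $\alpha\notin A_k$, then $w$ is bounded on the closed set $A_k$, and we put
$$W_k=\int_{A_k}w\,d\nu,\qquad b_k=\frac1{W_k}\int_{A_k}x\,w(x)\,\nu(dx).\tag{3}$$
If $\alpha\in A_k$, we put $W_k=\infty$ and $b_k=\alpha$. In both cases $b_k\in A_k$, since $A_k$ is closed and convex. The sequence $W_k$ is non-decreasing, and $W_0\ge\frac34\cdot\frac1{4\rho}\ge\frac1{6\rho}$ by Lemma 1 ii).

When $W_k<\infty$, we have
$$\|b_k-\alpha\|\le\frac{G_k}{W_k},\qquad|b_{k+1}-b_k|\le3t_k\Big(1-\frac{W_k}{W_{k+1}}\Big).\tag{4}$$
The first bound holds because $W_k(b_k-\alpha)=-\int_{A_k^c}U\,d\nu$. For the second, $b_{k+1}$ is a convex combination of $b_k$, with weight $W_k/W_{k+1}$, and of a point of $A_{k+1}$. In particular, $b_k\to\alpha$ in $E$ and $\|b_{k+1}-b_k\|\le2G_k/W_k$.

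We now use (1), the relation $\theta=p(1-\theta)$, and the inequality $1-s\le\max(1,p)(1-s^{1/p})$ on $[0,1]$:
$$\begin{aligned}\|b_{k+1}-b_k\|_\theta&\le C(t_k^pG_k)^{1-\theta}\Big(W_k^{-1/p}\Big(1-\frac{W_k}{W_{k+1}}\Big)\Big)^\theta\\&\le C(t_k^pG_k)^{1-\theta}\big(W_k^{-1/p}-W_{k+1}^{-1/p}\big)^\theta.\end{aligned}$$
The final bound is trivial when $W_k=\infty$. Since $\sum_kt_k^pG_k\le C\omega(t)$ and the differences telescope, Hölder's inequality gives
$$\|\alpha-b_0\|_\theta\le\sum_k\|b_{k+1}-b_k\|_\theta\le C\,\omega(t)^{1-\theta}\,W_0^{-(1-\theta)}.$$
As $G_0\le t^{-p}\omega(t)$, the point $b=b_0$ has the required properties. □

**Lemma 3** *Let $r\ge1$, $\theta=pr/(p+r)$, and let $\alpha$ be a median of $\nu$. If $\int|x|^pd\nu\le L$ and $\int\|x-\alpha\|^{-r}d\nu\le L$, then $\|\alpha\|_\theta\le C$, where $C$ depends only on $p,r,L$.*

**Proof** Take $t=\rho=(4L)^{1/p}$ in the above notations. Here $w$ is integrable, so that
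$$\alpha=\frac1W\int x\,w(x)\,\nu(dx),\qquad W=\int w\,d\nu\in\Big[\frac1{6\rho},L^{1/r}\Big].\tag{5}$$
If $\theta\ge1$, that is $1/p+1/r\le1$, we argue as Minsker and Strawn (2023). The inequalities of Jensen and Hölder give $|\alpha|\le6\rho L^{1/p+1/r}$.

If $\theta<1$, define $W_k$ and $b_k$ by (3) for every $k$. Then (4) remains true. With $J_k=\int_{A_{k+1}\setminus A_k}w^rd\nu$, we have $W_{k+1}-W_k\le G_k^{1-1/r}J_k^{1/r}$. Hence, by (1),
$$\|b_{k+1}-b_k\|_\theta\le C\,G_k^{1-\theta}\big(t_kG_k^{1-1/r}J_k^{1/r}\big)^\theta=C\,(t_k^pG_k)^{\theta/p}J_k^{\theta/r}.$$
Since $\theta/p+\theta/r=1$, the sum over $k$ is bounded by Hölder's inequality. Finally, $|b_0|\le\rho$. □

We turn to the construction of laws with a prescribed median. Fix a subspace $F\subset V$ of finite dimension greater than $r$ (take $r=1$ if no $r$ is involved). Let $\xi$ be a variable in $F$ with density $g^2$, where $g\ge0$ is even, $C^1$ and compactly supported. Then $\xi$ is symmetric, $|\xi|$ is bounded, and $\xi$ satisfies $(H_r)$. We write $\mathcal L(.)$ for the law of a variable.

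**Lemma 4** *Let $\alpha\in E$ and, for $k\ge0$, let $v_k\in V$, $w_k>0$ and $0<\sigma_k\le1$. Assume that $v_0=0$, $\sum_kw_k\le S$ and*
$$\max(\|v_k-\alpha\|,\|v_{k+1}-\alpha\|)\le2w_k\sigma_k.$$
*Then there are points $x_k\in V$ and a law $\mu$ with median $\alpha$, not carried by a line, such that*
$$|x_k|\le|v_k|+\frac{1+S}{w_k}|v_{k+1}-v_k|,\qquad\mu\le C\Big(\mathcal L(\xi)+\sum_kw_k\sigma_k\,\mathcal L(x_k+\sigma_k\xi)\Big).$$
*The constant $C$ depends only on $S$ and $\xi$.*

**Proof** Let $S_{-1}=1$, $S_k=1+w_0+\dots+w_k$ and $x_k=v_k+(S_k/w_k)(v_{k+1}-v_k)$. Then $\|\alpha\|\le2S$, $\|x_k-\alpha\|\le C\sigma_k$ and
$$w_k(x_k-\alpha)=S_k(v_{k+1}-\alpha)-S_{k-1}(v_k-\alpha).$$
Since $v_k\to\alpha$, the sum of these terms is $\alpha$. Consequently, the finite measure
$$\pi=\mathcal L(\xi)+\sum_kw_k\,\mathcal L(x_k+\sigma_k\xi)$$
satisfies $\int(x-\alpha)\,\pi(dx)=0$. Let $\mu(dx)=Z^{-1}\|x-\alpha\|\,\pi(dx)$, where $Z$ is the normalizing constant. This law charges no line, and its median is $\alpha$ by Lemma 1 i). The bound on $\mu$ follows from $Z\ge\mathbb E\|\xi-\alpha\|\ge\mathbb E\|\xi\|$, $\|\xi-\alpha\|\le C$ and $\|x_k+\sigma_k\xi-\alpha\|\le C\sigma_k$. □

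**Proof of Theorem 1** We begin with ii), and put $\theta=pr/(p+r)$. The medians belong to $V_\theta$ by Lemma 3. Conversely, any $\alpha\in V$ is the median of $\alpha+\xi$. By homogeneity, it remains to treat the case $\theta<1$, $\|\alpha\|_\theta=1$.

The numbers $d_k=K(2^{-k},\alpha)$ are positive and non-increasing, $d_0=\|\alpha\|$, and $\sum_k2^{k\theta}d_k\le C$. Choose $v_k\in V$, with $v_0=0$, such that
$$\|\alpha-v_k\|+2^{-k}|v_k|\le2d_k.$$
Let $\sigma_k=2^{-k\theta/r}$ and $w_k=d_k/\sigma_k$. As $r\ge1$, we have $\sum_kw_k\le C$, and Lemma 4 applies. It gives $|x_k|\le C2^k\sigma_k=C2^{k\theta/p}$. If $X$ has law $\mu$, then for all $h\in E$,
$$\mathbb E|X|^p\le C\Big(1+\sum_kd_k2^{k\theta}\Big)\le C,\qquad\mathbb E\|X-h\|^{-r}\le C\Big(1+\sum_kd_k\sigma_k^{-r}\Big)\le C.$$
This proves ii), with constants which do not depend on $\alpha$.

i) Lemma 2 with $t=\rho=(4\mathbb E|X|^p)^{1/p}$ gives $\|\alpha_0\|_{p/(p+1)}\le C(\mathbb E|X|^p)^{1/p}$. The converse is the above construction with $r=1$. For $\alpha=0$, use small multiples of $\xi$.

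iii) Let $A=4+\sup|\xi|$ and $v_0=0$. Given $v_k$, lower semicontinuity allows us to choose $\varepsilon_k>0$ such that $|y|\ge|v_k|-1$ whenever $\|y-v_k\|\le2\varepsilon_k$. We also require
$$\varepsilon_k\le\frac{2^{-k}}{1+\Phi(A8^k)},\qquad\text{and}\qquad\varepsilon_k\le\frac{\varepsilon_{k-1}}2\ \text{ if }k\ge1.$$
The norms are not equivalent, so there is $u_k\in V$ with $|u_k|=4^k$ and $\|u_k\|\le\varepsilon_k$. Put $v_{k+1}=v_k+u_k$.

The sequence $v_k$ converges in $E$ to some $\alpha$, with $\|\alpha-v_k\|\le2\varepsilon_k$. Since $|\alpha|\ge|v_k|-1\to\infty$, we have $\alpha\notin V$. Apply Lemma 4 with $w_k=2^{-k}$ and $\sigma_k=2^k\varepsilon_k$. Then $|x_k+\sigma_k\xi|\le A8^k$, and
$$\mathbb E\Phi(|X|)\le C\Phi(A)+C\sum_k\varepsilon_k\Phi(A8^k)<\infty.\quad\square$$

**Proof of Theorem 2** We use two facts from Cadre ((2001), Theorem 1 i) and Lemma 2). If $\mu_n$ converges weakly to $\mu$, then $\beta_n$ is bounded, converges weakly to $\alpha_0$, and $\varphi(\beta_n)\to\varphi(\alpha_0)$. If moreover $\alpha_0$ is in the support of $\mu$, then $\varphi(X_{T_n})\to\varphi(\alpha_0)$ w.p. 1.

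i) Convergence in $E$ is obtained by a known argument (see Romon (2022)). Suppose that $\|\beta_n-\alpha_0\|\to\delta>0$ along a subsequence. Then $\|x-\beta_n\|^2\to\|x-\alpha_0\|^2+\delta^2$ for all $x$. By dominated convergence, this contradicts $\varphi(\beta_n)\to\varphi(\alpha_0)$.

Let $\theta=p/(p+1)$ and $\overline\omega(t)=\sup_n\int_{|x|>t}|x|^pd\mu_n$. The function $|x|^p\mathbf 1_{|x|>t}$ is lower semicontinuous, so $\overline\omega(t)$ also bounds its integral under $\mu$. Fix $\rho\ge1$ with $\overline\omega(\rho)\le1/4$. For $t\ge\rho$, Lemma 2 associates a point $b$ with $\alpha_0$ and a point $b'$ with $\beta_n$. By (1),
$$\|b-b'\|_\theta\le Ct^\theta\big(\|\beta_n-\alpha_0\|+12\rho\,t^{-p}\,\overline\omega(t)\big)^{1-\theta}.$$
Since $\theta=p(1-\theta)$, we deduce that
$$\|\beta_n-\alpha_0\|_\theta\le Ct^\theta\|\beta_n-\alpha_0\|^{1-\theta}+C(\rho\,\overline\omega(t))^{1-\theta}.$$
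Let $n\to\infty$, and then $t\to\infty$. Empirical measures converge weakly w.p. 1, and they satisfy the tail hypothesis by the strong law of large numbers, applied for each integer $t$.

ii) For each $s>0$, there is $v\in V$ with $K(s,v)>\|v\|/4$. Otherwise, every $v\in V$ would split in $V$ as $v'+v''$, with $\|v'\|\le\|v\|/2$ and $|v''|\le\|v\|/(2s)$. Iterating on $v'$ and using lower semicontinuity would give $|v|\le\|v\|/s$, and the norms would be equivalent.

Choose accordingly $x_k\in V$, $k\geq1$, with $\|x_k\|=1/k$ and $K(2^{-k},x_k)>1/(4k)$. By (1), $\|x_k\|_\eta\to\infty$ for all $\eta>0$. In particular, the $x_k$ are not all proportional. Let $X$ be symmetric and take the values $\pm x_k$, with positive probabilities decreasing so fast that $\mathbb E\Phi(|X|)<\infty$. Its median is $0$, which is in the support. Hence $\varphi(X_{T_n})\to\varphi(0)$ w.p. 1. Since $\varphi(\pm x_k)>\varphi(0)$, the sequence $X_{T_n}$ takes each value only finitely often, and ii) follows. □

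**Proof of Theorem 3 i)** All the probability estimates below are uniform over the class. Fix $\rho$ with $L\rho^{-p}\le\min(1/8,1/(2L))$, and let $\mathcal B=\{\|a\|\le3\rho\}$.

*Step 1: strong convexity.* Bounds of this type appear in Cardot et al. (2013) and Minsker and Strawn (2023). For $a\in\mathcal B$ and $\|u\|=1$, let
$$q_{a,u}(x)=(\|x-a\|^2-\langle x-a,u\rangle^2)\,\mathbf 1_{\|x\|\le\rho}.$$
By the first and third conditions in (2), $\int q_{a,u}\,d\mu\ge1/(2L^3)$. Moreover, $q_{a,u}(x)$ is a linear form, of uniformly bounded norm, in the bounded Hilbert valued variable $(1,\|x\|^2,x,x\otimes x)\mathbf 1_{\|x\|\le\rho}$. Thus $\sup_{a,u}|\int q_{a,u}\,d(\mu_n-\mu)|=O_P(n^{-1/2})$. We may therefore work on the event, of probability tending to 1, where
$$\inf_{a,u}\int q_{a,u}\,d\mu_n\ge\frac1{4L^3},\qquad\mu_n(\|x\|\le\rho)\ge\frac45.$$
By Lemma 1 ii), $\alpha_0$ and $\beta_n$ belong to $\mathcal B$.

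The function $s\mapsto\|x-a-su\|$ is convex. When $q_{a,u}(x)>0$, its second derivative is $q_{a,u}(x)/\|x-a-su\|^3$. Hence $\varphi_n$ and $\varphi$ are $\gamma$-strongly convex on $\mathcal B$, with $\gamma=(4L^3)^{-1}(4\rho)^{-3}$. It follows that
$$\|a-\beta_n\|\le\|z\|/\gamma\quad\text{for all }a\in\mathcal B,\ z\in\partial\varphi_n(a),\tag{6}$$
and the same holds for $\alpha_0$ and $\varphi$. Let $U_i=U(X_i)$, where $U$ is given by Lemma 1 for $\mu$. These variables are bounded and centered, and $-\frac1n\sum_iU_i\in\partial\varphi_n(\alpha_0)$. Therefore
$$\delta:=\|\beta_n-\alpha_0\|=O_P(n^{-1/2}).$$
This settles the case $\eta=0$, and we now assume $\eta>0$.

*Step 2: the case $r=1$.* By Lemma 2, $\|\alpha_0\|_\theta\le C$ and $\|\beta_n\|_\theta\le C(\int|x|^pd\mu_n)^{1/p}=O_P(1)$. Then (1) gives
$$\|\beta_n-\alpha_0\|_\eta=O_P\big(n^{-(1-\eta/\theta)/2}\big),\tag{7}$$
which proves the result. The second condition in (2) has not been used.

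*Step 3: empirical negative moments.* From now on $r>1$. We use leave-one-out stability, in the manner of Bousquet and Elisseeff (2002). Let $\beta_n^i$ be the midpoint of the set of medians of $\{X_j,\ j\le n,\ j\ne i\}$, this set being a point or a segment. For $n\ge5$, $\beta_n^i\in\mathcal B$ by Lemma 1 ii). At this point $\varphi_n$ has a subgradient of norm at most $1/n$, so that $\|\beta_n^i-\beta_n\|\le1/(\gamma n)$ by (6).

By independence, $\mathbb E\|X_i-\beta_n^i\|^{-r}\le L$. In particular,
$$P\Big(\min_i\|X_i-\beta_n^i\|\le\frac2{\gamma n}\Big)\le Cn^{1-r}\to0.$$
Outside this event, $\|X_i-\beta_n\|\ge\|X_i-\beta_n^i\|/2>0$ for all $i$. Let $m_i$ and $M_i$ be the smaller and the larger of $\|X_i-\alpha_0\|$ and $\|X_i-\beta_n\|$, and let $Y_i=1+|X_i|^p+m_i^{-r}$. We obtain, using Lemma 3 for the second estimate,
$$\frac1n\sum_iY_i=O_P(1),\qquad\|\alpha_0\|_\theta+\|\beta_n\|_\theta=O_P(1).\tag{8}$$

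*Step 4: an exact expansion.* Let $U_i'=(X_i-\beta_n)/\|X_i-\beta_n\|$. Put $Z_i=U_i$ if $m_i=\|X_i-\alpha_0\|$, and $Z_i=U_i'$ otherwise. A direct computation gives
$$U_i'-U_i=-\frac{\beta_n-\alpha_0}{M_i}\pm\Big(1-\frac{m_i}{M_i}\Big)Z_i,$$
with the minus sign in the first case. Since $\sum_iU_i'=0$,
$$\Big(\frac1n\sum_i\frac1{M_i}\Big)(\beta_n-\alpha_0)=\frac1n\sum_iU_i+\frac1n\sum_i\pm\Big(1-\frac{m_i}{M_i}\Big)Z_i.\tag{9}$$
The scalar factor on the left is at least $1/(5\rho)$.

Let $\theta'=\min(\theta,1)$. If $x\in V$, $y\in V_\theta$, $m=\|x-y\|>0$ and $z=(x-y)/m$, then
$$\begin{aligned}N_\eta(z)&\le C(|x|/m)^\eta+C(\|y\|_\theta/m)^{\eta/\theta'}\\&\le C(1+\|y\|_\theta)(1+|x|^p+m^{-r})^{\eta/\theta}.\end{aligned}\tag{10}$$
For $\theta\ge1$, the first line follows from $N_\eta(z)\le|z|^\eta$. For $\theta<1$, it follows by integrating
$$K(t,z)\le\min(1,t|x|/m)+\min(1,t^\theta\|y\|_\theta/m).$$
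The second line uses $1/p+1/r=1/\theta$ and $r\theta'\ge\theta$.

Let $q=\min(2,\theta/\eta)\in(1,2]$. By (10), $\mathbb EN_\eta(U_i)^q\le C$. As $N_\eta$ is a Hilbert norm, symmetrization gives $\mathbb EN_\eta(\sum_iU_i)^q\le Cn$. The first term on the right of (9) thus has $N_\eta$-norm $O_P(n^{-\min(1/2,\,1-\eta/\theta)})$.

Next, let $\tau=\min(1,r(1-\eta/\theta))$. We have
$$1-m_i/M_i\le\min(1,\delta/m_i)\le\delta^\tau Y_i^{\tau/r}.$$
Since $\tau/r+\eta/\theta\le1$, (8) and (10) show that the second term has $N_\eta$-norm $O_P(n^{-\tau/2})$. The smaller of the two exponents is $\kappa$. □

**Proof of Theorem 3 ii)** Choose the space $F$ which carries $\xi$ inside the spectral subspace of $\Lambda$ associated with a bounded interval. For small $\varepsilon>0$, put $\sigma=\varepsilon^{1/r}$ and $\lambda=\varepsilon^{-1/\theta}$. Take $e$, with $\|e\|=1$, in the spectral subspace associated with $(\lambda,B\lambda)$. Then $e\perp F$, $|e|\le B\lambda$ and
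$$N_\eta(x)\ge\lambda^\eta\,|\langle x,e\rangle|,\quad x\in E.\tag{11}$$
For $a\in F$ with $\|a\|\le1$, define
$$\mu_{a,\varepsilon}=(1-\varepsilon)\,\mathcal L(a+\xi)+\varepsilon\,\mathcal L(\sigma(e+\xi)),\qquad\mu_{a,0}=\mathcal L(a+\xi).$$
We have $\varepsilon(\sigma\lambda)^p=\varepsilon\sigma^{-r}=1$, and the first component ensures the third condition in (2). Hence all these laws belong to $\mathcal P(p,r,L)$, for an $L$ which depends neither on $a$ nor on $\varepsilon$.

Let $\alpha=\alpha(a,\varepsilon)$ be the median of $\mu_{a,\varepsilon}$. The point $a$ is the median of $\mu_{a,0}$, so it lies in $\mathcal B$. At this point, the criterion of $\mu_{a,\varepsilon}$ has a subgradient of norm at most $\varepsilon$. By Step 1, $\|\alpha-a\|\le\varepsilon/\gamma\le\sigma/\gamma$. Moreover, (5) gives
$$\langle\alpha,e\rangle=\frac\varepsilon W\,\mathbb E\|e+\xi-\alpha/\sigma\|^{-1},\qquad c\le W\le C.$$
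The norm inside the expectation is at most $C$ if $a=0$, and at least $A-C$ if $\|a\|=A\sigma$. We can therefore fix $c_1>0$ and a large $A$ such that, for all small $\varepsilon$,
$$\langle\alpha(0,\varepsilon),e\rangle\ge2c_1\varepsilon,\qquad\langle\alpha(a,\varepsilon),e\rangle\le c_1\varepsilon\quad\text{if }\|a\|=A\sigma.\tag{12}$$

Let $c_0\in(0,1)$, and consider the following three pairs of laws. The distances between their medians are measured with $N_\eta$, using (11) and (12).

1. The laws $\mu_{0,0}$ and $\mu_{a,0}$, with $\|a\|=c_0n^{-1/2}$. The distance is at least $c_0n^{-1/2}$.
2. The laws $\mu_{0,0}$ and $\mu_{0,\varepsilon}$, with $\varepsilon=c_0/n$. The distance is at least $c_1\varepsilon^{1-\eta/\theta}=c\,n^{-(1-\eta/\theta)}$.
3. The laws $\mu_{0,\varepsilon}$ and $\mu_{a,\varepsilon}$, with $\sigma=c_0n^{-1/2}$ and $\|a\|=A\sigma$. The distance is at least $c_1\varepsilon^{1-\eta/\theta}=c\,n^{-r(1-\eta/\theta)/2}$.

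The squared Hellinger distance is jointly convex, and $\int_F(g(x-a)-g(x))^2dx\le C\|a\|^2$. For each pair, it is thus at most $Cc_0/n$. If $c_0$ is small, the laws of the two $n$-samples are within $1/2$ in total variation. By the two-point method (see Tsybakov (2009), Chapter 2), under one of the two laws, any estimator errs by at least half the distance with probability at least $1/4$. The largest of the three lower bounds is of order $n^{-\kappa}$. □

## 4. Applications

### 4.1 The case $E=L_2(\mathbb R)$: continuity of the median and uniform convergence

Let $V=H^1(\mathbb R)$, with $|f|^2=\|f\|^2+\|f'\|^2$. Then $N_\eta$ is the norm of $H^\eta(\mathbb R)$ and the spectrum of $\Lambda$ is $[1,\infty)$, so that all three theorems apply. For $\theta<1$, $V_\theta$ is the Besov space $B^\theta_{2,1}(\mathbb R)$. The space $B^{1/2}_{2,1}(\mathbb R)$ embeds continuously in $C_0(\mathbb R)$, the space of continuous functions vanishing at infinity (see Bergh and Löfström (1976), Chapter 6). The second index 1 in Theorem 1 is decisive here, because $H^{1/2}(\mathbb R)$ contains unbounded functions.

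**Corollary 1** *i) If $\mathbb E|X|<\infty$, then $\alpha_0\in C_0(\mathbb R)$ and $\|\beta_n-\alpha_0\|_\infty\to0$ w.p. 1. However, $\alpha_0$ may be nowhere differentiable.*

*ii) For each $p<1$, there is $X$ with $\mathbb E|X|^p<\infty$ whose median is essentially unbounded.*

*iii) If $\mathbb E|X|^p<\infty$ with $p>1$, then $\|\beta_n-\alpha_0\|_\infty=O_P(n^{-(p-1)/(4p)})$. This is the minimax rate over $\mathcal P(p,1,L)$ for large $L$.*

*iv) If $\mathbb E|X|^p<\infty$ with $p>2$, and if $(H_2)$ holds, then $\sqrt n(\beta_n-\alpha_0)$ converges in law in $C_0(\mathbb R)$ to a centered Gaussian variable.*

**Proof** i) Apply Theorems 1 i) and 2 i) with $p=1$. The Weierstrass-type function $e^{-t^2}\sum_{j\ge0}2^{-3j/4}\cos(2^jt)$ is nowhere differentiable. By (1), its $j$-th term has norm $O(2^{-j/4})$ in $V_{1/2}$, so it is one of the medians.

ii) Let $\theta=p/(p+1)<1/2$. By Theorem 1 i), every element of $H^{1/2}(\mathbb R)\subset B^\theta_{2,1}(\mathbb R)$ is a median.

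iii) The upper bound is (7) with $\eta=1/2$ (see Remark 4). For the lower bound, let $e_0$ be a real Schwartz function with $\|e_0\|=1$, whose Fourier transform is supported in $[-2,-1]\cup[1,2]$. In the proof of Theorem 3 ii), take $B=3$ and $e(t)=\lambda^{1/2}e_0(\lambda t)$. The $L_1$-norm of $e$ is $C\lambda^{-1/2}$. Hence $\|x\|_\infty\ge c\lambda^{1/2}|\langle x,e\rangle|$, which replaces (11), and the third pair gives the result.

iv) Let $\zeta_n=\sqrt n(\beta_n-\alpha_0)$. Romon (2022) proved that $\zeta_n$ converges in law in $E$ to a centered Gaussian variable $\zeta$, when $\mu$ is not carried by a line and $\mathbb E\|X-\alpha_0\|^{-1}<\infty$. Let $\eta=p/(p+2)>1/2$. By Theorem 3 i) with $r=2$, $N_\eta(\zeta_n)=O_P(1)$. Hence $N_\eta(\zeta)<\infty$ w.p. 1, by lower semicontinuity.

Let $\Pi_\lambda$ be the Fourier projection on $[-\lambda,\lambda]$. It is bounded from $E$ to $C_0(\mathbb R)$, so $\Pi_\lambda\zeta_n$ converges in law to $\Pi_\lambda\zeta$ in $C_0(\mathbb R)$. By the Cauchy-Schwarz inequality, $\|f-\Pi_\lambda f\|_\infty\le C\lambda^{1/2-\eta}N_\eta(f)$. We conclude by letting $\lambda\to\infty$. □

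### 4.2 The case of random measures

We take up the framework of Cadre ((2001), Section 4.2), which is due to Suquet (1990), in the compact case. Let $\chi$ be an infinite compact metric space and $\mathcal M$ the space of bounded signed measures on $\chi$. Let $f_i$, $i\geq1$, be continuous functions which separate the elements of $\mathcal M$, with $\sum_i\sup_\chi f_i^2<\infty$. The kernel $Q(x,y)=\sum_if_i(x)f_i(y)$ defines the prehilbertian norm
$$\|m\|_Q^2=\sum_i\Big(\int f_i\,dm\Big)^2.$$
An $L_1$-median in $\mathcal M$ of a random measure $Y$ is a minimizer over $\mathcal M$ of $m\mapsto\mathbb E[\|Y-m\|_Q-\|Y\|_Q]$. Cadre obtained its existence under a bound on the total variation $\|Y\|_{TV}$ and a condition on the support. Assertion i) below is elementary. Assertion ii) shows that, for signed measures, no integrability condition can replace the bound.

**Corollary 2** *i) If $\|Y\|_{TV}$ is bounded w.p. 1 by a constant, or if $Y\ge0$ w.p. 1, then $Y$ has an $L_1$-median in $\mathcal M$.*

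*ii) For every non-decreasing $\Phi:[0,\infty)\to[0,\infty)$, there is a random signed measure $Y$ with $\mathbb E\Phi(\|Y\|_{TV})<\infty$ which has no $L_1$-median in $\mathcal M$.*

**Proof** Let $E$ be the completion of $(\mathcal M,\|.\|_Q)$, and let $V=\mathcal M$, normed by a suitable multiple of $\|.\|_{TV}$. On the balls of $V$, weak* convergence implies convergence in $E$. These balls are therefore compact in $E$. As $V$ has infinite dimension, the open mapping theorem shows that it is not closed. The hypotheses of Section 2 are satisfied.

i) Projection on a closed convex set strictly decreases the distance from an outside point to each point of the set. Hence a median in $E$ lies in every closed convex set which carries the law. This settles the bounded case. By the Hahn-Banach theorem, the $f_i$ span a dense subspace of $C(\chi)$, so some finite combination of them is at least 1 everywhere. Thus $m(\chi)\le C\|m\|_Q$ for $m\ge0$. By weak* compactness, the cone of positive measures is closed in $E$, which settles the positive case.

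ii) Theorem 1 iii) provides $Y$ with $\mathbb E\Phi(\|Y\|_{TV})<\infty$, whose only median in $E$ is not in $\mathcal M$. Since $\mathcal M$ is dense and the criterion is continuous, a minimizer over $\mathcal M$ would also be a minimizer over $E$. Hence there is none. □
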